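# On the numerical radius threshold for the globally uniquely solvable and $\mathbf P_2$ properties of Stein transformations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a real $n\times n$ matrix $A$, consider the Stein transformation $S_A(X)=X-AXA^T$ on $\mathcal S^n$. Gowda, Song, and Ravindran proved that $\|A\|_{op}<1$ implies global unique solvability (**GUS**) of the semidefinite linear complementarity problems of $S_A$. For normal $A$, they showed that the spectral radius condition $\rho(A)<1$ is enough. We determine how much can be said, without normality, from the numerical radius $w(A)$. Let $\tau_n$ be the infimum of $w(A)$ over those $A\in R^{n\times n}$ for which $S_A$ lacks the **GUS**-property. We prove that

$$\tau_n=\frac1{\sqrt2}\left(1+\frac{\pi^4+o(1)}{16\log^2 n}\right)\qquad(n\to\infty),$$

and that the same formula holds for the $\mathbf P_2$-property. The upper bound comes from explicit matrices with $A^2=0$. These examples also show, within the class of Stein transformations, that the characterization of $\mathbf P_2$ by the $\mathbf P$-property of principal subtransformations fails if only orthogonal congruences are used, or if only the signs of determinants are tested.

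## 1. INTRODUCTION

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{trace}(XY)$. For a linear transformation $L$ on $\mathcal S^n$ and $Q\in\mathcal S^n$, the *semidefinite linear complementarity problem* SDLCP$(L,Q)$ asks for an $X$ with

$$X\succeq0,\qquad L(X)+Q\succeq0,\qquad \langle X,L(X)+Q\rangle=0 .$$

We use the terminology of [8], [9]. The transformation $L$

(a) is *monotone (strictly monotone)* if $\langle L(X),X\rangle\ge0$ $(>0)$ whenever $X\ne0$;

(b) has the **GUS**-*property* if each SDLCP$(L,Q)$ has exactly one solution;

(c) has the $\mathbf P$-*property* if $XL(X)=L(X)X\preceq0$ forces $X=0$;

(d) has the $\mathbf P_2$-*property* if $X,Y\succeq0$ and $(X-Y)[L(X)-L(Y)](X+Y)\preceq0$ force $X=Y$.

By [8] and [15],

$$\text{strict monotonicity}\Rightarrow\mathbf P_2\Rightarrow\mathbf{GUS}\Rightarrow\mathbf P. \tag{1}$$

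This article concerns the Stein transformation $S_A(X):=X-AXA^T$, where $A\in R^{n\times n}$. Gowda and Parthasarathy [7] proved that $S_A$ has the $\mathbf P$-property exactly when $\rho(A)<1$. Gowda, Song, and Ravindran (Theorem 3, [9]) proved that $\|A\|_{op}<1$ makes $S_A$ strictly monotone, so that the chain (1) collapses when $A$ is normal. Later, Song and Shin [16] characterized the monotonicity of $S_A$ through Hadamard squares of the orthogonal conjugates of $A$, and examined a nonmonotone example of order two. The $\mathbf P_2$-property of a special class of Stein transformations was studied in [4].

Between the spectral radius and the norm lies the *numerical radius*

$$w(A):=\max\{|x^*Ax|:\ x\in C^n,\ \|x\|=1\},\qquad \rho(A)\le w(A)\le\|A\|_{op}.$$

A second result of [9] suggests that $w(A)$ is the right quantity to examine. Theorem 5 of [9] says that $L$ has the $\mathbf P_2$-property if and only if, for each invertible $Q$, all principal subtransformations of $\widehat L(X):=Q^TL(QXQ^T)Q$ have the $\mathbf P$-property. The authors leave open whether orthogonal matrices $Q$ suffice, and whether it suffices that these subtransformations have positive determinants. When $w(A)<1$, the transformation $S_A$ passes both weaker tests (see Corollary 8). A positive answer to either question would therefore allow $w(A)$ to replace $\|A\|_{op}$ in the uniqueness statement of Theorem 3 of [9].

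Accordingly, we put

$$\tau_n:=\inf\{w(A):A\in R^{n\times n},\ S_A\text{ lacks the }\mathbf{GUS}\text{-property}\},$$

and define $\tau_n'$ in the same way with $\mathbf P_2$ in place of **GUS**. Then $\tau_n'\le\tau_n\le1$. One lower bound is immediate from known operator theory. Holbrook's inequality [13] gives $w(A\otimes A)\le2w(A)^2$, so $w(A)<1/\sqrt2$ implies strict monotonicity, and $\tau_n'\ge1/\sqrt2$. We know of no earlier result that locates $\tau_n$ more closely in the interval $[1/\sqrt2,1]$.

We obtain the following results.

First, *both $\tau_n$ and $\tau_n'$ exceed $1/\sqrt2$ for every $n$, and as $n\to\infty$ both equal*

$$\frac1{\sqrt2}\left(1+\frac{\pi^4+o(1)}{16\log^2n}\right). \tag{2}$$

Thus no bound on $w(A)$ that is independent of $n$ and larger than $1/\sqrt2$ guarantees uniqueness. On the other hand, counterexamples near $1/\sqrt2$ are very large. *As $\varepsilon\downarrow0$, the least order of a matrix with $w(A)\le(1+\varepsilon)/\sqrt2$ for which $S_A$ lacks the **GUS**-property is $\exp\big((\pi^2/4+o(1))/\sqrt\varepsilon\big)$.* The lower bound applies even to the rank of the difference of two solutions.

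Second, *both questions from [9] have negative answers for a Stein transformation on $\mathcal S^8$.* Properties of this kind have been studied for general transformations in [10], [11]. We claim no priority for counterexamples in that generality; our point is that they occur for $S_A$, and that (2) measures the gap.

Third, consider the operator radii $w_r$ of Sz.-Nagy, Foiaş, and Holbrook, which interpolate between $w_1(A)=\|A\|_{op}$ and $\rho(A)$. *The condition $w_r(A)<1$ implies the **GUS**-property in all orders if and only if $r\le\sqrt2$.*

The lower bound in (2) uses Ando's factorization [1] and an estimate for matrices with real spectrum. That estimate belongs to the theory of Macaev, Gohberg, and Krein [6]; see also [14], [5]. We prove the version we need, since its leading constant determines the constant in (2). The upper bound comes from a relative of the Hilbert matrix. Its norm is estimated by passing to a convolution operator, as de Bruijn and Wilf [3] did for the Hilbert matrix itself.

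## 2. PRELIMINARIES

Logarithms are natural, $\log_+x:=\max(\log x,0)$, and $\mathrm i$ is the imaginary unit. For a complex square matrix $N$, we write $\operatorname{Re}N=(N+N^*)/2$ and $\operatorname{Im}N=(N-N^*)/(2\mathrm i)$. Its singular values are $s_1(N)\ge s_2(N)\ge\cdots$. We use the Frobenius norm $\|N\|_F$, the trace norm $\|N\|_1$, and the Ky Fan norms $\|N\|_{(l)}:=\sum_{j\le l}s_j(N)$.

We need two known results.

(a) For square matrices of the same order, $\|N_1N_2\|_{(l)}\le\sum_{j\le l}s_j(N_1)s_j(N_2)$; see [2]. In particular, $\|N_1N_2\|_1\le\|N_1\|_F\|N_2\|_F$.

(b) (Ando [1].) If $w(A)\le1$, there is a Hermitian $H$ for which
$$\begin{bmatrix}I+H&A\\A^*&I-H\end{bmatrix}$$
is positive semidefinite.

Suppose that $c>0$ and $4w(A)^2\le c$. Apply (b) to $2A/\sqrt c$, and let $[B\ \ C]$ be the positive semidefinite square root of one half of the block matrix. This gives $B,C\in C^{2n\times n}$ with

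$$A=\sqrt c\,B^*C,\qquad B^*B+C^*C=I. \tag{3}$$

LEMMA 1. *Let $L$ be linear on $\mathcal S^n$, let $X,Y\succeq0$, and put $Z=X-Y$. If*

$$ZL(Z)(X+Y)\preceq0, \tag{4}$$

*then all eigenvalues of $ZL(Z)$ are real and nonpositive. Condition (4) holds whenever $X$ and $Y$ solve the same SDLCP$(L,Q)$.*

*Proof.* Let $T=X+Y$, with Moore–Penrose inverse $T^\dagger$. Since $\ker T\subseteq\ker Z$, we have $TT^\dagger Z=Z$. Hence $ZL(Z)$ has the same eigenvalues as $[ZL(Z)T]\,T^\dagger$. This is a negative semidefinite matrix times a positive semidefinite one, and the first claim follows.

The second claim is the computation behind $\mathbf P_2\Rightarrow\mathbf{GUS}$ in [8]. Put $X'=L(X)+Q$ and $Y'=L(Y)+Q$. Then $XX'=X'X=0$ and $YY'=Y'Y=0$, so the matrix in (4) equals $-XY'X-YX'Y\preceq0$. $\square$

The next lemma is a special case of the invariance of the **GUS**-property under cone automorphisms [10]. The direct proof exhibits the two solutions.

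LEMMA 2. *If $L(X)=-GXG$ for some $0\neq X\in\mathcal S^n$ and some $G\succ0$, then $L$ lacks the **GUS**-property.*

*Proof.* Write $G^{1/2}XG^{1/2}=Z_+-Z_-$ with $Z_\pm\succeq0$ and $Z_+Z_-=0$. Set

$$X_\pm=G^{-1/2}Z_\pm G^{-1/2},\qquad Y_\pm=G^{1/2}Z_\mp G^{1/2}.$$

These matrices are positive semidefinite, and $X_+Y_+=X_-Y_-=0$. Moreover, $X_+-X_-=X$ and $Y_+-Y_-=-GXG=L(X)$. Thus $X_+$ and $X_-$ are distinct solutions for $Q:=Y_+-L(X_+)=Y_--L(X_-)$. $\square$

## 3. MATRICES WITH REAL SPECTRUM

LEMMA 3. *Suppose that $N\in C^{d\times d}$ has real eigenvalues $\lambda_1,\dots,\lambda_d$. Then, for $1\le l\le d$,*

$$\|\operatorname{Re}N\|_{(l)}\le\sum_j|\lambda_j|+\frac2\pi\sum_js_j(\operatorname{Im}N)\left(\log_+\frac lj+4\right).$$

*Proof.* For a Hermitian $K=[k_{pq}]$, define the Hermitian matrix

$$\mathcal H(K):=[\,\mathrm i\operatorname{sign}(q-p)\,k_{pq}\,].$$

Then $K-\mathrm i\mathcal H(K)$ is upper triangular and has the same diagonal as $K$. By Schur's theorem, we may assume that $N$ is upper triangular. Since its diagonal is real, $\operatorname{Re}N=\operatorname{diag}(\lambda_j)+\mathcal H(\operatorname{Im}N)$. It therefore suffices to prove, for every Hermitian $K$, that

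$$\frac\pi2\|\mathcal H(K)\|_{(l)}\le\sum_js_j(K)\left(\log_+\frac lj+4\right). \tag{5}$$

We begin with an orthogonal projection $E=[e_{pq}]$ of rank $a\ge1$. Put $H=\mathcal H(E)$ and $\mu_j=s_j(H)$. For $t,u\ge0$, the matrix $I+uE-\mathrm itH$ has positive definite real part, and hence so does its inverse. Consequently,

$$\frac{\partial}{\partial u}\log|\det(I+uE-\mathrm itH)|=\operatorname{Re}\operatorname{trace}\big[(I+uE-\mathrm itH)^{-1}E\big]\ge0 .$$

At $u=t$ the matrix is triangular, with diagonal entries $1+te_{pp}$. Comparing $u=0$ with $u=t$, we get

$$\phi(t):=\frac12\sum_{j\le l}\log(1+t^2\mu_j^2)\le\log|\det(I-\mathrm itH)|\le\sum_p\log(1+te_{pp})\le at. \tag{6}$$

Since $\int_0^\infty t^{-2}\log(1+t^2)\,dt=\pi$, we have

$$\frac\pi2\|H\|_{(l)}=\int_0^\infty\phi(t)\,t^{-2}\,dt .$$

Put $b=\max(1,l/a)$ and split the integral into three parts.

- On $(0,1)$, we have $\phi(t)\le t^2\|H\|_F^2/2\le at^2/2$. This part is at most $a/2$.
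- On $(1,b)$, the bound (6) shows that this part is at most $a\log b$.
- On $(b,\infty)$, we have $\phi(t)\le\phi(b)+l\log(t/b)\le ab+l\log(t/b)$. This part is at most $a+l/b\le2a$.

Hence

$$\frac\pi2\|\mathcal H(E)\|_{(l)}\le a\left(\log_+\frac la+\frac52\right). \tag{7}$$

Now let $K$ be any Hermitian matrix, and put $s_j=s_j(K)$, $s_{d+1}=0$. Ordering the eigenvalues by modulus, we can write

$$K=\sum_j(s_j-s_{j+1})(E_j^+-E_j^-),$$

where $E_j^\pm$ are orthogonal projections whose ranks $a_\pm$ add up to $j$. For a nonzero rank, $\log_+(l/a_\pm)\le\log_+(l/j)+\log(j/a_\pm)$. Also, with zero ranks omitted, $\sum_\pm a_\pm\log(j/a_\pm)\le j\log2$. So (7) gives

$$\frac\pi2\|\mathcal H(E_j^+-E_j^-)\|_{(l)}\le j\left(\log_+\frac lj+4\right)\le\sum_{i\le j}\left(\log_+\frac li+4\right).$$

Multiplying by $s_j-s_{j+1}$ and summing over $j$ yields (5). $\square$

## 4. THE LOWER BOUND

The following estimate does not involve the order $n$.

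THEOREM 4. *Let $0<\delta\le1$, and let $A\in R^{n\times n}$ satisfy $4w(A)^2\le2+\delta^2$. Suppose that distinct $X,Y\succeq0$ satisfy (4) with $L=S_A$; for instance, they may be two solutions of one SDLCP$(S_A,Q)$. Let $\ell$ be the rank of $X-Y$. Then, for every $\theta\in(0,\pi/2)$,*

$$\log\ell\ \ge\ \frac{2\pi\theta\,(1-20\,\delta\sec^2\theta)}{\delta(1+\delta)(2+\delta^2)} . \tag{8}$$

*In particular, $\log\ell\ge(\pi^2/2-o(1))/\delta$ as $\delta\downarrow0$, uniformly in $n$ and $A$.*

*Proof.* Put $c=2+\delta^2$ and $Z=X-Y$.

*Step 1: a dilation.* Take $B,C$ as in (3), and let $V=\begin{bmatrix}B\\C\end{bmatrix}$, so that $V^*V=I$. Put $R=CZC^*$, and define matrices of order $4n$ by

$$R_1=\begin{bmatrix}R&0\\0&0\end{bmatrix},\qquad R_2=\begin{bmatrix}R&0\\0&R\end{bmatrix},\qquad \widetilde Z=VZV^*,\qquad W=\widetilde Z-R_2=\begin{bmatrix}\Delta&D\\D^*&0\end{bmatrix}.$$

All of these are Hermitian. Let

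$$N:=\widetilde Z(\widetilde Z-cR_1).$$

We have $AZA^T=cB^*RB=cV^*R_1V$. Therefore the nonzero eigenvalues of $N=V\,[ZV^*(\widetilde Z-cR_1)]$ are those of

$$ZV^*(\widetilde Z-cR_1)V=ZS_A(Z).$$

By Lemma 1, the eigenvalues of $N$ are real and nonpositive. The sum of their moduli is thus $\nu:=-\operatorname{trace}N$.

If $R=0$, then $\operatorname{trace}N=\|Z\|_F^2>0$, which is impossible. We may therefore scale $Z$ so that $\|R\|_F=1$. Put $\eta=\|W\|_F$. Expanding the trace of $N$ gives

$$\eta^2+\nu=\delta^2\big(1+\operatorname{trace}(R\Delta)\big)\le\delta^2(1+\eta).$$

It follows that

$$\eta\le\delta(1+\delta)\le2\delta,\qquad \nu\le3\delta. \tag{9}$$

*Step 2: partial sums.* Let $r_j=s_j(R_1)$ and $y_j=s_j(W)$. Then $\sum r_j^2=1$, $\sum y_j^2=\eta^2$, and $r_j=0$ for $j>\ell$. Set

$$N_0:=R_2^2-2R_1^2=\begin{bmatrix}-R^2&0\\0&R^2\end{bmatrix}.$$

Since $R_2R_1=R_1^2$, we have

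$$N-N_0=-\delta^2R_1^2+R_2W+WR_2+W^2-cWR_1 .$$

By (9) and $c\le3$,

$$\|N-N_0\|_1\le\delta^2+2\sqrt2\,\eta+\eta^2+3\eta\le17\delta .$$

The same expansion shows that $\operatorname{Im}N=-c\operatorname{Im}(WR_1)$. Hence, for every $k$,

$$\|\operatorname{Im}N\|_{(k)}\le c\|WR_1\|_{(k)}\le c\sum_{j\le k}y_jr_j .$$

Summation by parts now gives $\sum_j\beta_js_j(\operatorname{Im}N)\le c\sum_j\beta_jy_jr_j$ for every nonincreasing sequence $\beta_j\ge0$.

Let $1\le l\le\ell$, and apply Lemma 3 with $2l$ in place of $l$. As $N_0$ is Hermitian, we obtain

$$2\sum_{j\le l}r_j^2=\|N_0\|_{(2l)}\le\|\operatorname{Re}N\|_{(2l)}+17\delta\le20\delta+\frac{2c}\pi\sum_jy_jr_j\left(\log_+\frac lj+5\right).$$

Since $\sum y_jr_j\le\eta\le2\delta$, the constant $5$ contributes at most $60\delta/\pi<20\delta$. Thus

$$\sum_{j\le l}r_j^2\le\frac c\pi\sum_jy_jr_j\log_+\frac lj+20\delta\qquad(1\le l\le\ell). \tag{10}$$

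*Step 3: averaging over $l$.* If $\ell=1$, then (10) reads $1\le20\delta$, and (8) is trivial. So assume $T:=\log\ell>0$, and put $t_j=\log j$. Taking $l=\lfloor e^s\rfloor$ in (10), we get

$$\sum_{j:\,t_j\le s}r_j^2\le\frac c\pi\sum_{j\le\ell}y_jr_j\max(s-t_j,0)+20\delta\qquad(0\le s\le T). \tag{11}$$

Let $\kappa=\theta/T$, and define on $[0,T]$

$$\Psi(t)=\tan\big(\kappa(T-t)\big),\qquad \psi(t)=-\Psi'(t)=\kappa\big(1+\Psi(t)^2\big).$$

The function $\psi$ is positive and decreasing. Hence there is a positive measure $\mu$ on $[0,T]$ with $\mu([t,T])=\psi(t)$ for all $t$. Its total mass is $\kappa\sec^2\theta$, and

$$\int\max(s-t,0)\,d\mu(s)=\int_t^T\psi(u)\,du=\Psi(t).$$

Integrate (11) against $\mu$, and put $z^2=\sum_{j\le\ell}r_j^2\Psi(t_j)^2$ with $z\ge0$. The Cauchy–Schwarz inequality gives

$$\kappa(1+z^2)\le\frac c\pi\,\eta z+20\delta\kappa\sec^2\theta .$$

Divide by $1+z^2$, and use $2z\le1+z^2$ together with (9). The result is

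$$\kappa(1-20\delta\sec^2\theta)\le\frac{c\eta}{2\pi}\le\frac{(2+\delta^2)\,\delta(1+\delta)}{2\pi},$$

which is (8). For the last assertion, take $\theta=\pi/2-\delta^{1/3}$. $\square$

**Remark.** With $\theta=\pi/4$ and $\delta\le1/100$, the bound (8) gives $\log\ell>1/\delta$. Hence, for every $n$, the transformation $S_A$ has the $\mathbf P_2$-property whenever

$$4w(A)^2\le2+\frac1{\max(100,\log n)^2}.$$

In particular, $\tau_n'>1/\sqrt2$.

## 5. EXAMPLES WITH SQUARE ZERO

Let $J_n$ be the direct sum of $\lfloor n/2\rfloor$ copies of $\begin{bmatrix}0&1\\0&0\end{bmatrix}$, with one additional zero if $n$ is odd. For $n\ge2$ and $a>0$,

$$(aJ_n)^2=0,\qquad \|aJ_n\|_{op}=a,\qquad w(aJ_n)=a/2 .$$

For $m\ge1$, put

$$\alpha_p=\frac{(2p-1)\pi}{8m}\quad(1\le p\le m),\qquad k(\alpha,\beta)=\csc(\alpha+\beta)+\sec(\alpha-\beta).$$

Define the $m\times m$ matrix $\Gamma_m$ and the number $\gamma_m$ by

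$$\Gamma_m:=\frac1{4m}\,[k(\alpha_p,\alpha_q)],\qquad \gamma_m:=\|\Gamma_m\|_{op}.$$

THEOREM 5. *If $n\ge8m$ and $a>\sqrt{2/\gamma_m}$, then $S_{aJ_n}$ lacks the **GUS**-property.*

*Proof.* We produce the data required by Lemma 2. Let $d=4m$, and index the coordinates of $R^d$ by $0,\dots,d-1$.

*Step 1: two projections.* For $f\in\{\frac12,\frac32,\dots,2m-\frac12\}$, let $\mathcal V_f\subseteq R^d$ be the plane spanned by the vectors $(\cos(2\pi fi/d))_i$ and $(\sin(2\pi fi/d))_i$. The $d$ numbers $\pm f$ differ from one another by nonzero integers of modulus less than $d$. Hence these planes are mutually orthogonal and span $R^d$.

Let $\Pi$ be the orthogonal projection onto $\bigoplus_{f<m}\mathcal V_f$, and let $\Pi'=I-\Pi$. On $\mathcal S^d$, define the orthogonal projections

$$\mathcal E(Z)=\Pi Z\Pi,\qquad \mathcal F(Z)=\Pi'Z\Pi'.$$

Also let $\Omega_\infty$ be the transformation that keeps the entries $z_{ij}$ with $i+j\le d-1$ and replaces the others by zero. We claim that

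$$\|\mathcal F\,\Omega_\infty\mathcal E\|\ge\gamma_m/2, \tag{12}$$

where the norm is the operator norm induced by $\|\cdot\|_F$.

Put $\xi_h=(2h+1)\pi/d$, and consider the Hankel matrices

$$C_f=\frac{\sqrt2}d[\cos(f\xi_{i+j})],\qquad D_f=\frac{\sqrt2}d[\sin(f\xi_{i+j})].$$

They are symmetric, and their columns lie in $\mathcal V_f$. They have Frobenius norm one, because $2f$ is an integer not divisible by $d$. Thus $\{C_f:f<m\}$ is an orthonormal set in the range of $\mathcal E$, and $\{D_{f'}:f'>m\}$ is an orthonormal set in the range of $\mathcal F$.

For an integer $b$ with $0<b<d$, let $\zeta=e^{2\pi\mathrm ib/d}$. Then $\sum_{h=0}^{d-1}(h+1)\zeta^h=d/(\zeta-1)$. Multiplying by $e^{\pi\mathrm ib/d}$ and taking imaginary parts gives

$$\sum_{h=0}^{d-1}(h+1)\sin(b\xi_h)=-\frac d2\csc\frac{\pi b}d .$$

Now take $f=m-p+\frac12$ and $f'=m+q-\frac12$, where $1\le p,q\le m$. For $0\le h\le d-1$, exactly $h+1$ positions $(i,j)$ have $i+j=h$. Therefore

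$$\begin{aligned}\langle D_{f'},\Omega_\infty C_f\rangle&=\frac1{d^2}\sum_{h=0}^{d-1}(h+1)\big[\sin((f'-f)\xi_h)+\sin((f'+f)\xi_h)\big]\\&=-\frac1{2d}\left[\csc\frac{\pi(f'-f)}d+\csc\frac{\pi(f'+f)}d\right].\end{aligned}$$

Here $\pi(f'-f)/d=\alpha_p+\alpha_q$ and $\pi(f'+f)/d=\pi/2+\alpha_q-\alpha_p$. So the last expression is $-\frac12(\Gamma_m)_{pq}$, and (12) follows.

*Step 2: a diagonal scaling.* For $g>1$ and $t\ge1$, let $G_0$ be the diagonal matrix with entries $t\,g^{\,i-(2d-1)/4}$, $0\le i\le d-1$. Let $\Omega$ be the inverse of the transformation $Z\mapsto Z+G_0ZG_0$. It is self-adjoint, and

$$\Omega(Z)=\left[\frac{z_{ij}}{1+t^2g^{\,i+j-d+1/2}}\right].$$

Put $\sigma=\|\mathcal F\,\Omega\,\mathcal E\|$. If $t=1$ and $g\to\infty$, then $\Omega\to\Omega_\infty$. By (12) and the hypothesis on $a$, we can fix $g$ so that $\sigma>a^{-2}$ at $t=1$. For this $g$, the number $\sigma$ is continuous in $t$ and tends to zero as $t\to\infty$. Choose $t$ so that $\sigma=a^{-2}$.

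A pair of leading singular vectors of $\mathcal F\,\Omega\,\mathcal E$ consists of nonzero matrices $U=\mathcal E(U)$ and $V=\mathcal F(V)$ such that

$$\Pi'\,\Omega(U)\,\Pi'=\sigma V,\qquad \Pi\,\Omega(V)\,\Pi=\sigma U. \tag{13}$$

*Step 3: the example.* Define matrices of order $2d=8m$ by

$$J=\begin{bmatrix}0&\Pi\\\Pi'&0\end{bmatrix},\qquad X=\begin{bmatrix}\Omega(U)&0\\0&\Omega(V)\end{bmatrix},\qquad G=\begin{bmatrix}G_0&0\\0&G_0\end{bmatrix}.$$

By (13) and the definition of $\Omega$,

$$a^2JXJ^T=\begin{bmatrix}U&0\\0&V\end{bmatrix}=X+GXG .$$

In other words, $S_{aJ}(X)=-GXG$, with $X\ne0$ and $G\succ0$.

For $e$ in the range of $\Pi$, the matrix $J$ sends $(0,e)$ to $(e,0)$, and $(e,0)$ to zero. For $e$ in the range of $\Pi'$, it sends $(e,0)$ to $(0,e)$, and $(0,e)$ to zero. Hence $J$ is orthogonally similar to $J_{8m}$.

The equation $S_A(X)=-GXG$ is preserved by simultaneous orthogonal similarity. It is also preserved when $A,X,G$ are replaced by $A\oplus A'$, $X\oplus0$, $G\oplus I$. So Lemma 2 applies to $S_{aJ_n}$. $\square$

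**Example.** For $m=1$, we have $\gamma_1=(1+\sqrt2)/4$ and $\sqrt{2/\gamma_1}<1.83$. Thus $A=1.9\,J_8$ has $w(A)=0.95$, while $S_A$ lacks the **GUS**-property.

LEMMA 6. *As $m\to\infty$,*

$$\gamma_m\ge1-\frac{\pi^4+o(1)}{8\log^2m}.$$

*Proof.* Let $m$ be large, and put $p_0=\lceil\log^3m\rceil$, $h=\pi/(4m)$, and $\alpha_0=p_0h$. Let $\mathcal K$ be the integral operator on $L^2(\alpha_0,\pi/4)$ with the positive kernel $k(\alpha,\beta)/\pi$.

Divide $(\alpha_0,\pi/4)$ into cells of length $h$. Their midpoints are the $\alpha_p$ with $p>p_0$. On a product of two cells, each of $\alpha\pm\beta$ is within $h$ of its value at the center. The logarithmic derivatives of $\csc$ on $[2\alpha_0,\pi/2]$ and of $\sec$ on $[-\pi/4,\pi/4]$ have modulus at most $1/\alpha_0$. Hence

$$k(\alpha,\beta)\le e^{1/p_0}\,k(\alpha_p,\alpha_q)$$

on the product of the cells with midpoints $\alpha_p$ and $\alpha_q$. The operator with the step kernel $k(\alpha_p,\alpha_q)/\pi$ has the same norm as a principal submatrix of $\Gamma_m$. By positivity of the kernels,

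$$\|\mathcal K\|\le e^{1/p_0}\gamma_m. \tag{14}$$

Substitute $\tan\alpha=e^{-s}$ and $\tan\beta=e^{-s'}$. Then $s$ ranges over $(0,S)$, where

$$S=\log\cot\alpha_0=\log m-O(\log\log m),$$

and $|d\alpha/ds|=\sin\alpha\cos\alpha$. Thus $\mathcal K$ is unitarily equivalent to the operator on $L^2(0,S)$ with kernel

$$\frac1\pi\,k(\alpha,\beta)\sqrt{\sin\alpha\cos\alpha\sin\beta\cos\beta}=\chi(s-s')+\chi(s+s'),\qquad \chi(s):=\frac1{2\pi\cosh(s/2)} .$$

This operator is convolution with $\chi$, compressed to the even functions supported in $[-S,S]$. The Fourier transform of $\chi$ satisfies

$$\int\chi(s)e^{-\mathrm i\omega s}\,ds=\frac1{\cosh(\pi\omega)}\ge1-\frac{\pi^2\omega^2}2 .$$

Take $u(s)=\cos(\pi s/(2S))$ on $[-S,S]$, extended by zero. By Plancherel's theorem,

$$\langle\chi*u,u\rangle\ge\|u\|^2-\frac{\pi^2}2\|u'\|^2=\left(1-\frac{\pi^4}{8S^2}\right)\|u\|^2 .$$

Hence $\|\mathcal K\|\ge1-\pi^4/(8S^2)$. Since $1/p_0=o(1/\log^2m)$, the lemma follows from (14). $\square$

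## 6. THE THRESHOLD AND ITS CONSEQUENCES

THEOREM 7. *For every $n$, we have $1/\sqrt2<\tau_n'\le\tau_n$. As $n\to\infty$, both $\tau_n$ and $\tau_n'$ are given by (2). As $\varepsilon\downarrow0$, the least order of a real matrix $A$ with $w(A)\le(1+\varepsilon)/\sqrt2$ for which $S_A$ lacks the **GUS**-property is*

$$\exp\left(\frac{\pi^2/4+o(1)}{\sqrt\varepsilon}\right).$$

*Proof.* The first assertion follows from (1) and the remark after Theorem 4.

Fix $0<b<\pi^2/2$, and put $\delta=b/\log n$. For large $n$, the conclusion of Theorem 4 would give $\ell>n$, which is impossible. So $S_A$ has the $\mathbf P_2$-property whenever $4w(A)^2\le2+\delta^2$. Hence

$$\tau_n'\ge\frac12\sqrt{2+\delta^2}=\frac1{\sqrt2}\left(1+\frac{b^2+o(1)}{4\log^2n}\right).$$

Letting $b\uparrow\pi^2/2$ gives the lower bound in (2).

For the upper bound, take $m=\lfloor n/8\rfloor$. Theorem 5 and Lemma 6 give

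$$\tau_n\le\frac1{\sqrt{2\gamma_m}}\le\frac1{\sqrt2}\left(1+\frac{\pi^4+o(1)}{16\log^2n}\right).$$

In the last assertion, the lower bound on the order is Theorem 4 with $\delta^2=4\varepsilon+2\varepsilon^2$. For the upper bound, fix $b'>\pi^2/4$ and take $n=\lceil e^{b'/\sqrt\varepsilon}\rceil$. By (2), $\tau_n<(1+\varepsilon)/\sqrt2$ for all small $\varepsilon$. $\square$

**Remark.** For $n\ge2$ and $A=aJ_n$, take $X=J_nJ_n^T+J_n^TJ_n$. Then $\langle S_A(X),X\rangle=\lfloor n/2\rfloor(2-a^2)$. So, for $\sqrt2<a<2\tau_n'$, the transformation $S_{aJ_n}$ has the $\mathbf P_2$-property without being monotone.

We return to the two questions from [9]. For a nonempty index set $\alpha$, the principal subtransformation $L_{\alpha\alpha}$ is obtained by applying $L$ to matrices supported on $\alpha\times\alpha$ and keeping that block of the result.

COROLLARY 8. *Let $L=S_A$ with $w(A)<1$, and let $\widehat L(X)=Q^TL(QXQ^T)Q$.*

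*(a) If $Q$ is orthogonal, every principal subtransformation of $\widehat L$ has the $\mathbf P$-property.*

*(b) If $Q$ is invertible, every principal subtransformation of $\widehat L$ has positive determinant.*

*These two conditions together do not imply the **GUS**-property, and hence do not imply the $\mathbf P_2$-property. Counterexamples are $A=1.9\,J_8$ and, more generally, $A=aJ_n$ for any fixed $a\in(\sqrt2,2)$ and all large $n$.*

*Proof.* Factor the matrix formed by the columns of $Q$ indexed by $\alpha$ as $UT$, where $U^TU=I$ and $T$ is invertible. When $Q$ is orthogonal, take $T=I$. With $B=U^TAU$, we have

$$\widehat L_{\alpha\alpha}(Z)=T^TS_B(TZT^T)\,T .$$

Since $\rho(B)\le w(B)\le w(A)<1$, the transformation $S_B$ has the $\mathbf P$-property [7]. This proves (a).

A transformation with the $\mathbf P$-property has positive determinant (Theorem 1, [9]). The maps $Z\mapsto TZT^T$ and $Z\mapsto T^TZT$ are invertible and adjoint to each other, so the product of their determinants is positive. This proves (b).

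The counterexamples come from Theorem 5 and Lemma 6. $\square$

Finally, we recall the operator radii [17], [12]. For $r\ge1$, a matrix $A$ belongs to the class $\mathcal C_r$ if there are a unitary operator $U$ on some Hilbert space and an isometry $V$ into that space such that $A^k=rV^*U^kV$ for all $k\ge1$. One sets

$$w_r(A)=\inf\{u>0:A/u\in\mathcal C_r\}.$$

The following facts are in [12]. We have $w_1(A)=\|A\|_{op}$ and $w_2(A)=w(A)$. The function $r\mapsto w_r(A)$ is nonincreasing and tends to $\rho(A)$. If $A^2=0$, then $w_r(A)=\|A\|_{op}/r$.

COROLLARY 9. *If $1\le r\le\sqrt2$, then $w_r(A)<1$ implies that $S_A$ is strictly monotone. If $r>\sqrt2$, then for all large $n$ there is an $A\in R^{n\times n}$ with $w_r(A)<1$ for which $S_A$ lacks the **GUS**-property.*

*Proof.* The first part is the usual tensor product argument for dilations. We have $A/u\in\mathcal C_{\sqrt2}$ for some $u<1$. Tensoring the dilation with itself shows that $(A\otimes A)/u^2\in\mathcal C_2$. Hence

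$$\langle AXA^T,X\rangle\le w(A\otimes A)\|X\|_F^2\le u^2\|X\|_F^2\qquad(X\in\mathcal S^n),$$

and $S_A$ is strictly monotone.

For the second part, take $A=aJ_n$ with $\sqrt2<a<r$, and apply Theorem 5 and Lemma 6. $\square$

## 7. CONCLUDING REMARKS

We have determined the limit and the first correction term of the best bound on $w(A)$ that guarantees the **GUS**-property, or the $\mathbf P_2$-property, of a Stein transformation. The limit $1/\sqrt2$ is the constant already supplied by strict monotonicity. Uniqueness persists beyond it by a relative margin asymptotic to $\pi^4/(16\log^2n)$, and multiples of $J_n$ show that this margin is optimal.

These results are thresholds and do not characterize the **GUS**-property of an individual $S_A$. We have not found the exact values of $\tau_n$, nor the least $n$ with $\tau_n<1$; the example in Section 5 shows that this $n$ is at most $8$. It would also be of interest to know whether, for even $n$, the infimum defining $\tau_n$ is unchanged when $A$ is restricted to multiples of $J_n$.
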